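# An Asymptotically Sharp Isoperimetric Inequality for Permutations with the Infinity Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a union of a given number of balls can be in the space of permutations $S_n$ with the infinity metric. Let $K\ge1$ and $rK\le n/300$. We prove that the radius-$r$ neighborhood of any set $A$ of at most $n!/K^n$ permutations has size at least $|A|\cdot4^{r(K-1)-O(K(r\ln n)^{2/3})}$. For $r/\ln^2n\to\infty$, the exponent is asymptotically sharp whenever $K\ge2$ is an integer or $K\to\infty$. This range includes radii linear in $n$. Young subgroups are asymptotically optimal, whereas balls can be exponentially worse. We also obtain a Brunn–Minkowski-type inequality with the best constant, valid for all nonempty sets and all radii $\ln^2n\ll r\le n$.

**Index Terms.** Infinity metric, isoperimetric inequality, mutual information, permutation, rank modulation, Young subgroup.

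## I. Introduction

For a subset $A$ of a metric space, let
$$B_r(A)\triangleq\{x \mid d(x,a)\le r\text{ for some }a\in A\}$$
be the union of the balls of radius $r$ centered in $A$. The isoperimetric problem asks for the smallest size of $B_r(A)$, given the size of $A$. In coding terms, it asks how few outputs a noisy channel can produce from a given number of inputs. Harper's theorem [7] solves the problem in the binary Hamming space, where balls are optimal.

This paper concerns permutations with the infinity metric. This space models limited-magnitude errors in rank modulation [2]–[4], where information is stored in the ranking of $n$ memory cells and each rank may be distorted by at most $r$. Even the case $|A|=1$ is nontrivial. Kløve [5] and Schwartz and Vontobel [1] bounded the size of a single ball using permanents and doubly-stochastic matrices. The related problem of optimal anticodes was studied in [6]. The neighborhood of a general set has no such description as a permanent.

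Isoperimetric inequalities for the infinity metric are known in grids and other product spaces [8]–[10]. An information-theoretic approach to exponentially small subsets of product spaces goes back to [11]. On $S_n$ there is Maurey's concentration inequality for the Hamming metric [12]. To our knowledge, no sharp isoperimetric inequality was known for $S_n$ with the infinity metric. The product-space results do not give one, because the requirement that a neighbor be a permutation changes the leading constant.

Our goal is to find this constant. Split $[n]$ into $k$ blocks of $w$ consecutive integers, and take the permutations that preserve every block. For $2r\le w$, the neighborhood of this set is larger by a factor of $\binom{2r}{r}$ for each of the $k-1$ boundaries between blocks. We show that for $\ln^2n\ll r\le w/300$, no set of the same size has an asymptotically smaller growth exponent.

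The proof first reduces the problem to a single coordinate. This step combines sequential coupling, in the spirit of Marton [13], with exposure in a random order, as in Radhakrishnan [14]. The one-coordinate problem is an entropy maximization with prescribed marginals, which extends the one over doubly-stochastic matrices in [1]. We convert it into a bound on the capacity of a channel whose output is uniform on a moving interval.

Section II fixes notation and Section III states the results. Section IV treats Young subgroups. Section V proves the lower bound, and Section VI gives a coding implication and open problems. Computations are deferred to the appendices.

## II. Notation

Let $[n]\triangleq\{1,\dots,n\}$, with $n\ge2$. For $f,g\in S_n$, let $d(f,g)\triangleq\max_i|f(i)-g(i)|$. This metric is right invariant. We write $B_{r,n}$ for the ball of radius $r$ around the identity. Radii are positive integers. Define
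$$V_{r,n}(M)\triangleq\min\{|B_r(A)| : A\subseteq S_n,\ |A|=M\}.$$

Given a partition of $[n]$ into blocks of consecutive integers, its *Young subgroup* consists of the permutations that map each block to itself.

Entropy $H$ and mutual information $I$ are in nats. We put $L\triangleq\ln4$ and $x_+\triangleq\max(x,0)$. We write $a\ll b$ for $a=o(b)$. Constants in $O(\cdot)$ are absolute. For a real interval $T$ of length $|T|$ and a positive function $\varphi$, let
$$D(T\|\varphi)\triangleq\frac1{|T|}\int_T\ln\frac1{|T|\varphi(u)}\,du .$$

We use the following known facts.

- A Young subgroup with $k$ blocks has index at most $k^n$. If the block sizes differ by at most one, its index is at least $k^n/(n+1)^k$.
- For $2r<n$ (see [1, App. A]),
$$\frac{n!\,(2r+1)^n}{4^r\,n^n}\le|B_{r,n}|\le\big((2r+1)!\big)^{n/(2r+1)}.\tag{1}$$
- A hypergeometric random variable with mean $\mu$ is at most $(1-\eta)\mu$ with probability at most $e^{-\eta^2\mu/2}$ [15].
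- Suppose a martingale starts at $0$, has increments bounded in absolute value by $b$, and has conditional variances summing to at most $v$. Its absolute value reaches $\lambda$ with probability at most $2\exp\big(-\lambda^2/(2v+2b\lambda)\big)$ [16].

## III. Results

### A. The Lower Bound

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $K\ge1$ be real and let $rK\le n/300$. Every nonempty $A\subseteq S_n$ with $|A|\le n!/K^n$ satisfies*
$$\ln\frac{|B_r(A)|}{|A|}\ \ge\ r(K-1)\ln4-CK(r\ln n)^{2/3}.$$

### B. Sharpness

**Theorem 2.** *Let $n=kw$, where $k\ge2$ and $w$ are integers, and let $r\le w/300$. Then*
$$\ln\frac{V_{r,n}\big((w!)^k\big)}{(w!)^k}=r(k-1)\ln4\cdot\left(1-O\Big(\big(\tfrac{\ln^2n}{r}\big)^{1/3}\Big)\right).$$
*Thus, for $r\gg\ln^2n$, the Young subgroup with $k$ equal blocks attains the minimum growth exponent asymptotically.*

In particular, for fixed $k$ and $r=\rho n$ with fixed $0<\rho\le1/(300k)$, the smallest possible growth is $2\rho(k-1)+o(1)$ bits per symbol. For smaller sets the bound is sharp at every size.

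**Theorem 3.** *Write $M=n!/K^n$. If $K\to\infty$, $r\gg\ln^2n$, and $rK\le n/300$, then*
$$V_{r,n}(M)=M\cdot4^{(1+o(1))rK}.$$

In contrast with the Hamming space, balls are not optimal.

**Proposition 4.** *Fix $0<\gamma<1/150$. Let $\ln^2n\ll s\ll n/\ln n$, $r=\lfloor\gamma s\rfloor$, and $M=|B_{s,n}|$. Then*
$$|B_r(B_{s,n})|=M\,(1+\gamma+o(1))^n,\qquad V_{r,n}(M)=M\,(2^\gamma+o(1))^n.$$

### C. A Bound for All Set Sizes

Let $\mu(A)\triangleq(|A|/n!)^{1/n}$.

**Theorem 5.** *If $\ln^2n\ll r\le n$, then, uniformly over nonempty $A\subseteq S_n$,*
$$1-\mu(B_r(A))\le4^{-r/n}\big(1-\mu(A)\big)+o(r/n).$$
*The constant $4$ cannot be replaced by a larger one.*

## IV. Analysis of Young Subgroups

**Lemma 6.** *If a Young subgroup $G$ has $k$ blocks, each of size at least $2r$, then $|B_r(G)|=\binom{2r}{r}^{k-1}|G|$.*

*Proof:* Associate with $g\in S_n$ the word whose $v$th letter is the index of the block containing $g^{-1}(v)$. Each word with the correct letter counts arises from $|G|$ permutations. The *$j$th window* consists of the $2r$ values nearest to the boundary between blocks $j$ and $j+1$. The windows are disjoint.

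If $g\in B_r(G)$, its word agrees with that of the identity outside the windows, and the $j$th window contains only the letters $j$ and $j+1$. Counting the letters $1,2,\dots$ in turn shows that it contains $r$ of each. Conversely, given such a word, stably sorting each window moves every value by at most $r$ and produces an element of $G$. ∎

*Proof of Theorem 2, given Theorem 1:* Lemma 6 gives the upper bound. For the lower bound, apply Theorem 1 with $K=(n!/(w!)^k)^{1/n}$. We have $k(n+1)^{-1/w}\le K\le k$, and so
$$r(k-K)\le k\min\{r,\ln(n+1)\}=O\big(k(r\ln n)^{2/3}\big).$$
The claim follows since $k\le2(k-1)$. ∎

Theorems 3 and 5 are deduced in Appendix C, and Proposition 4 in Appendix D.

## V. The New Lower Bound

Theorem 1 rests on the following inequality for one coordinate.

**Theorem 7.** *Let $X$ be uniform on $[m]$, and let $U$ be a finite random variable jointly distributed with $X$. Let $t\ge0$ be an integer and $K\ge1$ be real, and assume that $\theta\triangleq t/m$ satisfies $\theta K\le1/300$. Then there is a random variable $Y$, uniform on $[m]$, such that $|X-Y|\le t$ and*
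$$I(U;X)-I(U;Y)\ \ge\ \theta L\,\big(K-1-K\ln K+K\,I(U;X)\big).\tag{2}$$

We first deduce Theorem 1, and then prove Theorem 7 in three steps.

### A. From One Coordinate to Permutations

*Proof of Theorem 1:* Put $\varepsilon=(\ln^2n/r)^{1/3}$, so that $\varepsilon r=(r\ln n)^{2/3}$. We may assume $\varepsilon\le10^{-4}$, since otherwise the claim is trivial for large $C$. Set
$$\rho=\frac rn,\qquad\theta=(1-\varepsilon)\rho,\qquad m_0=\left\lceil\frac{2000\ln n}{\varepsilon^2\rho}\right\rceil=\left\lceil\frac{2000\,\varepsilon n}{\ln n}\right\rceil<n.$$
Let $t_m=\lfloor\theta m\rfloor$ for $m>m_0$, and $t_m=0$ otherwise. Write $\theta_m=t_m/m$.

Choose $f$ uniformly from $A$. Independently, choose a uniform ordering $U_n,U_{n-1},\dots,U_1$ of the positions. Let $X_m$ be the rank of $f(U_m)$ in the set
$$P_m\triangleq\{f(U_m),\dots,f(U_1)\},$$
and let $\mathcal H_m=(U_j,X_j)_{j>m}$. Given $\mathcal H_m$, each of $U_m$ and $X_m$ is uniform on a set of size $m$.

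For each value of $\mathcal H_m$, apply Theorem 7 to the conditional law of $(U_m,X_m)$, with $t=t_m$. Draw $Y_m$ from the resulting conditional law given $(\mathcal H_m,U_m,X_m)$, using fresh randomness.

Now build a permutation $g$. Start with $P'_n=[n]$. For $m=n,\dots,1$, let $g(U_m)$ be the element of rank $Y_m$ in $P'_m$, and delete it to obtain $P'_{m-1}$.

**Lemma 8.** *We have $\Pr[d(f,g)>r]\le n^{-2}$.*

*Proof:* See Appendix A. ∎

It follows that $H(g)\le\ln|B_r(A)|+\ln2+n^{-2}\ln n!\le\ln|B_r(A)|+2$.

Let $I_m=I(U_m;X_m\mid\mathcal H_m)$ and $I'_m=I(U_m;Y_m\mid\mathcal H_m)$. By the chain rule,
$$\ln n!+\ln|A|=\sum_m(2\ln m-I_m),$$
so $\sum_mI_m=\ln(n!/|A|)\ge n\ln K$.

Given $\mathcal H_m$, the pair $(U_m,Y_m)$ is independent of $(Y_j)_{j>m}$. Since the ordering and $g$ determine all the $Y_m$,
$$\ln n!+H(g)\ge\sum_mH\big(U_m,Y_m\mid\mathcal H_m,(Y_j)_{j>m}\big)=\sum_m(2\ln m-I'_m).$$

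We subtract the two displays and use (2). Note that $K-1-K\ln K\le0$, that $0\le I_m\le\ln n$, and that $\sum_m(\theta-\theta_m)\le\theta m_0+\ln n$. Therefore
$$\begin{aligned}
H(g)-\ln|A|&\ge L\sum_m\theta_m\big(K-1-K\ln K+KI_m\big)\\
&\ge L\theta n(K-1)-LK(\theta m_0+\ln n)\ln n\\
&=Lr(K-1)-O(K\varepsilon r).
\end{aligned}$$
This proves Theorem 1. ∎

### B. Reduction to a Chain of Intervals

Theorem 7 is trivial for $t=0$, so assume $1\le t<m$.

**Definition 9.** A *$t$-chain* is a sequence of real intervals $T_y=(\alpha_y,\beta_y]$, $y\in\mathbb Z$, with the following properties:

- both endpoint sequences are nondecreasing;
- $T_y=T_1$ for $y\le1$, and $T_y=T_m$ for $y\ge m$;
- $\alpha_{t+1}=\alpha_1$ and $\beta_{m-t}=\beta_m$;
- $\alpha_{x+t}<\beta_{x-t}$ for all $x$.

Its *cost* is
$$\Gamma\triangleq\frac1m\sum_{x\in\mathbb Z}\ln\frac{|T_x|}{|T_{x-t}\cap T_{x+t}|}.$$
The terms with $x\notin[m]$ vanish.

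**Lemma 10.** *There are a $t$-chain and a random variable $Y$, uniform on $[m]$ with $|X-Y|\le t$, such that*
$$I(U;X)-I(U;Y)\ge\Gamma\qquad\text{and}\qquad I(U;Y)\le I(Z;Y),$$
*where $Z$ is uniform on $T_Y$ given $Y$.*

*Proof:* Let $N(x)=[x-t,x+t]\cap[m]$. Call $(u,x,y)$ *allowed* if $\Pr[U=u,X=x]>0$ and $y\in N(x)$. Consider the laws on allowed triples with the given $(U,X)$-marginal and a uniform $Y$-marginal. Choose one that minimizes $I(U;Y)$.

*Optimality conditions.* Some feasible law is positive on all allowed triples, because there is a doubly-stochastic matrix whose support is the band $|x-y|\le t$. Since $z\ln z$ has slope $-\infty$ at $0$, the minimizer has $\Pr[U=u\mid Y=y]>0$ for every allowed $(u,x,y)$.

The Kuhn–Tucker conditions therefore give positive numbers $F(u,x)$ and $h(y)$ with
$$h(y)\Pr[U=u\mid Y=y]\ge F(u,x)$$
on allowed triples, with equality on triples of positive probability. Put $F(u,x)=0$ if $\Pr[U=u,X=x]=0$, and let $F^+(u,y)=\max_{x\in N(y)}F(u,x)$. Then
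$$\Pr[U=u\mid Y=y]=\frac{F^+(u,y)}{h(y)},\qquad F(U,X)=F^+(U,Y)\ \text{a.s.}$$

Let $h_0(x)=\sum_uF(u,x)>0$. Gibbs' inequality gives $H(U\mid X)\le\mathbb E\ln\big(h_0(X)/F(U,X)\big)$. Hence
$$I(U;X)-I(U;Y)\ge\frac1m\sum_{x=1}^m\ln\frac{h(x)}{h_0(x)}.\tag{3}$$

*Level sets.* For an interval $R\subseteq[m]$, let $\nu_u(R)$ be the measure of the set of levels $v>0$ for which $R$ is a maximal interval of $\{y:F^+(u,y)>v\}$. Let $\nu=\sum_u\nu_u$. Then
$$h(y)=\sum_{R\ni y}\nu(R),\qquad h_0(x)\le\sum_{R\supseteq N(x)}\nu(R).$$
Every $R$ in the support of $\nu$ contains some $N(x')$. Since both endpoints of $N(x)$ are nondecreasing in $x$, no such $R$ lies inside an $N(x)$ while avoiding both of its endpoints.

For $y\in[m]$, define
$$\alpha_y=\nu\{R:\max R<y\},\qquad\beta_y=\nu\{R:\min R\le y\},$$
and extend both sequences by constants. The preceding observations give
$$|T_y|=h(y),\qquad\beta_{x-t}-\alpha_{x+t}=\sum_{R\supseteq N(x)}\nu(R)\ge h_0(x)\qquad(x,y\in[m]),$$
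as well as $\alpha_{t+1}=\alpha_1$ and $\beta_{m-t}=\beta_m$. Thus we have a $t$-chain, and (3) yields the first claim.

*Uncrossing.* Introduce a random interval $\mathbf R$ by
$$\Pr[U=u,\mathbf R=R,Y=y]=\frac{\nu_u(R)\,\mathbf 1[y\in R]}{m\,h(y)}.$$
Given $\mathbf R$, the variables $U$ and $Y$ are independent. With $\omega(R)=\sum_{y\in R}1/(mh(y))$, this gives
$$I(U;Y)\le I(\mathbf R;Y)=-\mathbb E\ln h(Y)-\sum_R\nu(R)\,\omega(R)\ln\omega(R).\tag{4}$$

Let $\nu^*$ maximize the right-hand side of (4) among measures on intervals with the same left-endpoint and right-endpoint marginals as $\nu$. All these measures have the same $h$, $\alpha$, and $\beta$.

If $a<b\le c<e$, moving equal masses from $[a,e]$ and $[b,c]$ to $[a,c]$ and $[b,e]$ strictly increases (4), by strict convexity of $z\ln z$. So the support of $\nu^*$ can be listed with both endpoints nondecreasing.

Lay out segments of lengths $\nu^*(R)$ on the real line in this order, starting at $0$. Those with $R\ni y$ fill $T_y$. The interval whose segment contains $Z$ is a function of $Z$, and its mutual information with $Y$ is the right-hand side of (4) for $\nu^*$. The second claim follows. ∎

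### C. Two Intervals

To bound $I(Z;Y)$ we need a reference density. The natural choice is the pointwise maximum of the uniform densities, as in Shtarkov [17]. This is too wasteful when the interval lengths vary, so we add tails and keep only some of the intervals.

**Definition 11.** The *profile* of $J=(\alpha,\beta]$ is
$$p_J(u)\triangleq\begin{cases}\dfrac{2}{3(\beta-u)}&u\le\alpha,\\[2mm]\dfrac1{|J|}&u\in J,\\[2mm]\dfrac2{3(u-\alpha)}&u>\beta.\end{cases}$$
For intervals $J,J'$ with convex hull $\hat J$, let
$$\ell(J,J')\triangleq\ln\frac{|\hat J|^2}{|J||J'|},\qquad\delta(J,J')\triangleq\frac12\int_{\mathbb R}|p_J-p_{J'}|.$$

As $b\to\infty$, we have
$$\int_{-b}^bp_J=1+\frac43\ln\frac b{|J|}+o(1).\tag{5}$$

**Lemma 12.** *Let $J,J'$ be members of a $t$-chain with $|J|\le|J'|$ and $D(J'\|p_J)>0$. There is a number $\Delta\in\{0\}\cup[\frac12,\ln2]$ such that*
$$\delta(J,J')\le\frac{\ell(J,J')}L-\frac{(\ell(J,J')-2\Delta)_+}{300}.\tag{6}$$
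*If $\Delta>0$, then the left endpoints of $J$ and $J'$ differ by more than $|\hat J|/10$, so do the right endpoints, and*
$$\int_{\hat J}\frac1{\max(p_J,p_{J'})}\le e^{-\Delta}|\hat J|^2.\tag{7}$$

*Proof:* See Appendix B. ∎

Equality holds in (6) for two adjacent intervals of equal length, with $\delta=1$, $\ell=\ln4$, and $\Delta=\ln2$. This corresponds to one boundary of a Young subgroup.

### D. The Whole Chain

**Lemma 13.** *If $\theta K\le1/300$, then every $t$-chain admits a positive function $\varphi$ with*
$$\frac1m\sum_{y=1}^mD(T_y\|\varphi)+\frac1K\int_{\alpha_1}^{\beta_m}\varphi\ \le\ \frac1K+\Big(\frac1{\theta KL}-1\Big)\Gamma.$$

*Proof:* Inspect $T_1,\dots,T_m$ in order of nondecreasing length. Keep $T_y$ unless $D(T_y\|p_J)\le0$ for some interval $J$ already kept. Let the kept intervals be $J_i=T_{y_i}$, where $y_1<\dots<y_N$, and set $\varphi=\max_{1\le i\le N}p_{J_i}$. Then
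$$D(T_y\|\varphi)\le0\quad\text{for all }y.\tag{8}$$

Put $y_0=1$, $y_{N+1}=m$, $J_0=T_1$, and $J_{N+1}=T_m$. Let $\ell_i=\ell(J_i,J_{i+1})$ for $0\le i\le N$. For $1\le i<N$, Lemma 12 applies to $J_i$ and $J_{i+1}$, taken in the order of their inspection, and gives a number $\Delta_i$. Put $\Delta_0=\Delta_N=0$.

*Step 1: the mass of $\varphi$.* Pointwise,
$$\varphi\le\tfrac12(p_{J_1}+p_{J_N})+\tfrac12\sum_{i=1}^{N-1}|p_{J_{i+1}}-p_{J_i}|.$$
Integrate over $[-b,b]$ and use (5). Subtract the integral of $p_{J_1}$ over $[-b,\alpha_1]$ and that of $p_{J_N}$ over $[\beta_m,b]$. Letting $b\to\infty$ gives
$$\int_{\alpha_1}^{\beta_m}\varphi\le1+\sum_{i=1}^{N-1}\delta(J_i,J_{i+1})+\frac23\ln\frac{\beta_{y_1}-\alpha_1}{|J_1|}+\frac23\ln\frac{\beta_m-\alpha_{y_N}}{|J_N|}.$$
The two logarithms are at most $\ell_0$ and $\ell_N$, and $\frac23<\frac1L-\frac1{300}$. So (6) implies
$$\int_{\alpha_1}^{\beta_m}\varphi\le1+\sum_{i=0}^N\Big(\frac{\ell_i}L-\theta K(\ell_i-2\Delta_i)\Big).\tag{9}$$

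*Step 2: the cost as an area.* Represent an interval by the point $(u,v)$ formed by its endpoints. Consider staircase paths from $T_1$ to $T_m$ that move up and right within $\{u<v\}$. Give such a path the length $\int(du+dv)/(v-u)$. Let
$$\Pi=[\alpha_1,\alpha_m]\times[\beta_1,\beta_m],\qquad d\Lambda=\frac{du\,dv}{(v-u)^2}.$$
By Green's theorem, the length of a path equals
$$\ell(T_1,T_m)+2\Lambda(\text{part of }\Pi\text{ above and to the left of the path}).\tag{10}$$

First take the path through $J_0,\dots,J_{N+1}$ that moves up and then right between consecutive points. Its length is $\sum_i\ell_i$. Up to a null set, the region above it is
$$\Omega=\Pi\cap\bigcup_i\{u<\alpha_{y_i},\ v>\beta_{y_i}\}.$$

Next, for each residue class modulo $2t$, take the path through the $T_y$ with $y$ in that class that moves right and then up. Its section from $T_y$ to $T_{y+2t}$ has length
$$\ln\frac{|T_y||T_{y+2t}|}{|T_y\cap T_{y+2t}|^2}.$$
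By telescoping, these $2t$ paths have total length $2m\Gamma$.

Let $\tau(u,v)$ be the number of $y$ with $\alpha_y<u$ and $v\le\beta_y$. These $y$ are consecutive. A generic point $(u,v)$ lies above the path of a residue class exactly when none of them is in that class. Hence it lies above $(2t-\tau(u,v))_+$ of the paths.

Since $\tau=0$ on $\Omega$, applying (10) to both kinds of path gives
$$E\triangleq m\Gamma-t\sum_{i=0}^N\ell_i=\iint_{\Pi\setminus\Omega}(2t-\tau)_+\,d\Lambda\ \ge0.\tag{11}$$

*Step 3: improving (8) when $\Delta_i>0$.* Suppose $\Delta_i>0$, and rescale so that the hull of $J_i$ and $J_{i+1}$ is $(0,1]$. Let $Q_i=(0,\frac1{10})\times(\frac9{10},1)$. By Lemma 12,
$$Q_i\subseteq(\alpha_{y_i},\alpha_{y_{i+1}})\times(\beta_{y_i},\beta_{y_{i+1}}).$$
So the squares $Q_i$ are disjoint from one another and from $\Omega$. Only indices $y_i<y<y_{i+1}$ contribute to $\tau$ on $Q_i$.

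For such an index, write $T_y=(\xi,1-\xi']$. Let $q_y$ be the fraction of $Q_i$ on which $y$ contributes to $\tau$. If $q_y>0$, then $\xi,\xi'<\frac1{10}$ and
$$q_y=(1-10\xi)(1-10\xi')\le1-5(\xi+\xi').$$
By Jensen's inequality, (7), and $\Delta_i\ge\frac12$,
$$D(T_y\|\varphi)\le-\Delta_i-2\ln(1-\xi-\xi')\le-\Delta_i+\tfrac52(\xi+\xi')\le-\Delta_iq_y.$$
If $q_y=0$, the bound $D(T_y\|\varphi)\le-\Delta_iq_y$ is (8).

The sum $\bar\tau=\sum_yq_y$ is the mean of $\tau$ over $Q_i$. Since $v-u\le1$ on $Q_i$,
$$2t-\bar\tau\le100\iint_{Q_i}(2t-\tau)_+\,d\Lambda.$$
We sum over $i$, using (8) for all other indices $y$. With (11) and $\Delta_i<0.7$, we obtain
$$\sum_{y=1}^mD(T_y\|\varphi)\le-2t\sum_i\Delta_i+70E.\tag{12}$$

*Step 4: conclusion.* When (9) and (12) are combined, the terms $\Delta_i$ cancel. The left-hand side of the lemma is therefore at most
$$\frac1K+\Big(\frac1{\theta KL}-1\Big)\theta\sum_i\ell_i+\frac{70E}m.$$
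This suffices, because $\frac1{\theta KL}-1>70$ and $\Gamma=\theta\sum_i\ell_i+E/m$. ∎

*Proof of Theorem 7:* Take $Y$ and the chain from Lemma 10, and $\varphi$ from Lemma 13. Use the normalization of $\varphi$ on $(\alpha_1,\beta_m]$ as a reference law for $Z$. Since $\ln z\le\ln K-1+z/K$,
$$\begin{aligned}
I(U;Y)&\le\frac1m\sum_yD(T_y\|\varphi)+\ln\int_{\alpha_1}^{\beta_m}\varphi\\
&\le\ln K-1+\frac1K+\Big(\frac1{\theta KL}-1\Big)\big(I(U;X)-I(U;Y)\big).
\end{aligned}$$
Rearranging gives (2). ∎

## VI. Conclusion and Outlook

### A. Implications of the New Bound

Consider rank modulation with two levels of protection. The pairs $(i,j)\in[N]\times[M]$ are stored as distinct permutations, so an exact readout recovers both indices. We require that a readout with error at most $r$ narrow $i$ down to at most $\lambda$ candidates. Double counting gives
$$N\cdot V_{r,n}(M)\le\lambda\,n!.$$
For $M=\lambda=1$, this is the ball-packing bound.

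Let $n=kw$ with $k\ge2$, and take $M=(w!)^k$, $\lambda=2n$, and $\ln^2n\ll r\le w/300$. Then the optimal redundancy is
$$\log_2\frac{n!}{NM}=(2+o(1))\,r(k-1).$$

The lower bound follows from Theorem 2. For the upper bound, let $G$ be the Young subgroup with $k$ equal blocks, and let $b=\binom{2r}r^{k-1}$. Keep each coset $Gf$ independently with probability $1/b$, and let $i$ index the kept cosets.

By Lemma 6 and right invariance, each permutation lies in exactly $b$ of the sets $B_r(Gf)$. Some list therefore exceeds $2n$ with probability at most $n!/(2n)!$. The expected number of kept cosets is $n!/(bM)\to\infty$, and at least half that many are kept with probability tending to one.

### B. Open Problems

Our results concern the growth exponent. We do not know whether Young subgroups are exactly optimal in Theorem 2, and the argument gives nothing for $r=O(\ln^2n)$. We also have not determined the optimal exponent for bounded non-integer $K$.

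The constant $300$ was not optimized, but some restriction on the radius is necessary. For $k=2$ and $r=n/2$, the neighborhood of the Young subgroup is all of $S_n$. For large $n$, a set of the same size fits inside $\{f:f(i)\le n/4\text{ for }i\le n/8\}$, and its neighborhood has exponentially small density. It would be interesting to locate the radius at which Young subgroups cease to be optimal.

## Appendix A: Proof of Lemma 8

Condition on $\mathcal H_m$ and $(Y_j)_{j>m}$. Then $X_m$ and $Y_m$ are both uniform on $[m]$, and they differ by at most $\theta m$.

Fix $v\in[n]$. Let $a=|P_m\cap[v]|$, $a'=|P'_m\cap[v]|$, and $W_m=(a-a')/m$. With $\zeta=\mathbf 1[X_m\le a]-\mathbf 1[Y_m\le a']$,
$$W_{m-1}-W_m=\frac{W_m-\zeta}{m-1},\qquad\mathbb E\zeta=W_m,\qquad\mathbb E\zeta^2\le|W_m|+2\theta.$$
Thus $W_n=0,W_{n-1},\dots,W_{m_0}$ is a martingale.

Stop it when its absolute value reaches $\varepsilon\rho/4$. The increments are at most $2/m_0$ in absolute value, and the conditional variances sum to at most $6\rho/m_0$. By Freedman's inequality, stopping has probability at most
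$$2\exp(-\varepsilon^2\rho m_0/208)\le2n^{-9}.$$

Each $P_m$ is a uniform $m$-subset of $[n]$, so the hypergeometric bound also applies. By a union bound, with probability at least $1-n^{-2}$, the following hold for all $m\ge m_0$:

1. $|P_m\cap[v]|$ and $|P'_m\cap[v]|$ differ by at most $\varepsilon\rho m/4$ for every $v$;
2. any $r$ consecutive elements of $[n]$ include at least $(1-\varepsilon/2)\rho m$ elements of $P_m$.

On this event, suppose $v\in P_m$ and $v'\in P'_m$ satisfy $|v-v'|>r$. Their ranks then differ by at least $(1-3\varepsilon/4)\rho m>\theta m$. Hence $|f(U_m)-g(U_m)|\le r$ for $m>m_0$.

For $m\le m_0$ we have $X_m=Y_m$, so $f(U_m)$ and $g(U_m)$ have equal ranks in $P_{m_0}$ and $P'_{m_0}$. The same conclusion follows. ∎

## Appendix B: Proof of Lemma 12

All quantities are invariant under translation, scaling, and reflection. We may therefore take $J=(0,j]$ and $J'=(a,1+a]$, with $0<j\le1$ and $a\ge0$. Then $\ell=\ln\big((1+a)^2/j\big)$. Put $\eta=1-j$.

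**The hypothesis forces $a>\min(\frac23\eta,\frac16)$.** The quantity $D(J'\|p_J)=\int_a^{1+a}\ln(1/p_J)$ is nondecreasing in $a$. It suffices to show that it is nonpositive at the threshold.

Let $j\ge\frac34$ and $a=\frac23\eta$. By concavity of the logarithm,
$$\begin{aligned}
D(J'\|p_J)&=(j-a)\ln j+\int_j^{1+a}\ln\tfrac{3u}2\,du\\
&\le-(1-\tfrac53\eta)(\eta+\tfrac12\eta^2)+\tfrac53\eta(\ln\tfrac32-\tfrac16\eta)\\
&\le\eta\,(-0.32+\tfrac89\eta+\tfrac56\eta^2)\le0.
\end{aligned}$$

Now let $j\le\frac34$ and $a=\frac16$. For $j\le\frac16$, the quantity is $\int_{1/6}^{7/6}\ln\frac{3u}2\,du\le0$. On $[\frac16,\frac34]$, its derivative in $j$ is $1-\frac1{6j}-\ln\frac32$. It is therefore convex there, and it is nonpositive at both endpoints.

**A formula for the slack.** Let $\sigma=\ell/L-\delta$ and $\kappa=\frac1L-\frac23>0.054$. The difference $p_{J'}-p_J$ is nonpositive before a point $u_0$ and nonnegative after it, where
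$$u_0=\max(j,a,\tfrac23)\quad(a\le1),\qquad u_0=\tfrac{1+a}2\quad(a\ge1).$$
By (5), $\delta=\int_{u_0}^\infty(p_{J'}-p_J)-\frac23\ln j$. Integrating gives
$$\delta=\begin{cases}1+a-u_0+\frac23\ln(u_0/j)&a\le1,\\[1mm]1+\frac23(\ell-L)&a\ge1.\end{cases}$$

Hence $\sigma=\kappa(\ell-L)$ for $a\ge1$. For $a\le1$,
$$\sigma=\chi(a)-\psi(u_0)+\kappa\ln(u_0/j),\tag{13}$$
where
$$\chi(a)=\log_2(1+a)-a,\qquad\psi(u)=1-u+\frac{\ln u}L.$$
Both functions are concave, and $\psi\le\psi(1/L)<0.0431$.

**Case 1: $a<\frac16$.** Here $\eta<\frac32a<\frac14$ and $u_0=j$. We have
$$\psi(j)\le\Big(1-\frac1L\Big)\eta-\frac{\eta^2}{2L},\qquad\chi(a)\ge\Big(\frac2L-1\Big)a-\frac{a^2}L.$$
The first bound increases with $\eta$ on $[0,\frac14]$. Replacing $\eta$ by $\frac32a$ gives
$$\sigma\ge\Big(\frac7{2L}-\frac52\Big)a\ge0.024\,a.$$
Also $\ell\le2a+\frac43\eta\le4a$. So (6) holds with $\Delta=0$.

**Case 2: $\frac16\le a<\frac34$.** By concavity, $\chi(a)\ge\min\{\chi(\frac16),\chi(\frac34)\}>0.0557$. Therefore
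$$\sigma\ge0.012+\kappa\ln(u_0/j),\qquad\ell\le1.53+\ln(u_0/j).$$
Again (6) holds with $\Delta=0$.

**Case 3: $a\ge\frac34$.** Define
$$\mathcal E=\ln\frac{(1+a)^2}{4a}+\Big|\ln\frac aj\Big|.$$
Then $\ell\le L+\mathcal E$. We claim that $\sigma\ge\mathcal E/35$.

For $a\ge1$ we have $\sigma=\kappa\mathcal E$. For $a\le1$ we have $u_0=\max(a,j)$, and the claim follows from (13) together with
$$\chi(a)-\psi(a)=\frac1L\ln\frac{(1+a)^2}{4a},\qquad\psi(a)-\psi(u_0)\ge\Big(\frac34-\frac1L\Big)\ln\frac{u_0}a,$$
since $\frac34-\frac1L>\frac1{35}$.

If $\mathcal E>0.19$, then $\ell\le8.5\,\mathcal E$, and (6) holds with $\Delta=0$.

If $\mathcal E\le0.19$, put $\Delta=\ln2-\mathcal E\ge\frac12$. Then $\ell-2\Delta\le3\mathcal E$, which gives (6). Both endpoint differences are at least $\frac34$, while $|\hat J|=1+a\le1+e^{0.19}$.

It remains to check (7). Using $p_J$ on $(0,a]$ and $p_{J'}$ on $J'$, the integral is at most
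$$1+a\max(a,j)\le(1+a^2)\max(1,j/a).$$
With $z=(1-a)^2/(1+a)^2$, we have
$$\frac{2(1+a^2)}{(1+a)^2}=1+z\le\frac1{1-z}=\frac{(1+a)^2}{4a}.$$
So the integral is at most $\frac12e^{\mathcal E}(1+a)^2=e^{-\Delta}|\hat J|^2$. ∎

## Appendix C: Proofs of Theorems 3 and 5

*Proof of Theorem 3:* The lower bound is Theorem 1. For the upper bound, note that $K\ln n=o(n)$. Hence, for some integer $k=(1+o(1))K$, the Young subgroup with $k$ nearly equal blocks has size at most $M$. For large $n$, we have $2rk\le n/100$.

Enlarge the last block one point at a time, shrinking another block each time, until all other blocks have size $2r$. Each step multiplies the size of the subgroup by at most $n$. The final index is at most
$$\Big(\frac{en}{2r}\Big)^{2rk}\le(100ek)^{n/100}\le K^n.$$
Thus some subgroup $G$ in this sequence satisfies $M\le|G|\le nM$. Take any $M$ of its elements. Lemma 6 gives $V_{r,n}(M)\le nM4^{rk}$. ∎

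*Proof of Theorem 5:* Choose an integer $s$ with $\ln^2n\ll s\ll r$. A ball of radius $600s$ contains a coset of a Young subgroup with $\lceil n/(600s)\rceil$ blocks. Hence $\mu(B_{600s}(A))\ge300s/n$.

For any set with $\mu\ge300s/n$, Theorem 1 applies with radius $s$ and $K=1/\mu$. The value $\mu'$ for its $s$-neighborhood satisfies
$$\mu'\ge\mu+\frac sn\big(L(1-\mu)-o(1)\big),$$
so $1-\mu'\le4^{-s/n}(1-\mu)+o(s/n)$. Iterating $\lfloor r/s\rfloor-600$ times and using the triangle inequality proves the bound.

For optimality, take a Young subgroup with two equal blocks and $r\ll n$. Then $\mu\to\frac12$, and by Lemma 6 it increases by $(\frac12+o(1))Lr/n$. ∎

## Appendix D: Proof of Proposition 4

By (1), $M^{1/n}\sim2s/e$, so $K\sim n/(2s)$. Theorem 3 gives the formula for $V_{r,n}(M)$. Since $B_r(B_{s,n})\subseteq B_{r+s,n}$, it remains to prove
$$|B_r(B_{s,n})|^{1/n}\ge(1-o(1))\cdot\frac{2(r+s)}e.$$

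Fix a positive integer $q$. Let $b$ be the largest multiple of $2q+1$ not exceeding
$$\frac{r+s}{q+2(r+s)/r}.$$
Cut $[n]$ into $N=\lfloor n/b\rfloor$ cells of length $b$, and leave the remaining points fixed. Let $\pi:\mathbb Z\to[N]$ be the folding by reflections in $\frac12$ and $N+\frac12$. For each integer $z$, the maps $i\mapsto\pi(i+z)$ and $i\mapsto\pi(i-z)$ on $[N]$ together hit each cell twice.

Label the positions with integers $z\in[-q,q]$, using each label equally often in each cell. Let $z'$ be $zs/(r+s)$ rounded toward zero. By the preceding observation, there are permutations $f$ and $g$ that send each position in cell $i$ with label $z$ into cells $\pi(i+z')$ and $\pi(i+z)$, respectively. By the choice of $b$,
$$d(\mathrm{Id},f)\le\Big(\frac{qs}{r+s}+1\Big)b\le s,\qquad d(f,g)\le\Big(\frac{qr}{r+s}+2\Big)b\le r.$$

There are $(2q+1)^ne^{o(n)}$ labelings. For each there are $(b!)^N=(b/e)^ne^{o(n)}$ choices of $g$. A given $g$ arises from at most $2^{2qb}$ labelings, since labels are ambiguous only in the $2q$ outermost cells. Thus
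$$|B_r(B_{s,n})|^{1/n}\ge(1-o(1))\frac{(2q+1)b}e.$$
Letting $q\to\infty$ completes the proof. ∎
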